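\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Limits of borrowing strength across randomly sampled prompts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PromptEval estimates the distribution of an LLM's accuracy over a pool of prompt templates by fitting a logistic model with $d$-dimensional covariates. Summaries of such a model can cost far less than its coefficients: with Gaussian covariates of known covariance, order $\sqrt d$ observations can suffice. We show that general pools allow no polynomial saving. Suppose that $n$ random templates are each scored on a fixed number $t$ of random examples, that the model is correct, that all covariates are known, and that the number of examples grows. If $n=d^\alpha$ with $0<\alpha<1$, the minimax Wasserstein-1 error over all pools and coefficients converges to a constant $\rho_t\asymp1/t$, which is also attained by ignoring the covariates. If $n/d\to\infty$, PromptEval is uniformly consistent. The lower bound comes from a covariate distribution on which any finite set of laws sharing $t$ moments can be approximately realized and made indistinguishable up to $n=d\exp(-O(\sqrt{\log d}\,\log\log d))$. It uses very negative logits on a small fraction of templates. Under the identity link, with $t=1$ and pools much larger than $d$, the limiting error is instead a staircase that falls to zero as $\alpha\uparrow1$. Our construction also shows that estimating the Bayes error of a well-specified logistic regression can require $d^{1-o(1)}$ i.i.d.\ samples even when the covariate distribution is known.
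\end{abstract}

\section{Introduction}

The score of a large language model (LLM) on a benchmark depends on the prompt template. \citet{polo2024efficient} therefore propose reporting the distribution of scores over a large pool of templates. Their method, PromptEval, spreads a small budget evenly over the pool, fits a logistic model on covariates such as template embeddings, and imputes the missing scores. They prove consistency assuming that the fitted coefficients converge, which holds under mild conditions when the dimension $d$ of the covariates is fixed.

Embeddings are high-dimensional, so it matters how the budget must grow with $d$. Fitting the model takes order $d$ observations, and there is good reason to hope for much less. The performance distribution does not record \emph{which} templates are good, and summaries of this kind are often cheap. For example, the Bayes error of a logistic model with isotropic Gaussian covariates can be estimated from order $\sqrt d$ labels \citep{kong2018}. An evaluator also has the advantage of knowing the covariates of the whole pool in advance. Could a better estimator borrow strength across templates long before the model can be fitted?

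We show that, in the worst case over pools, it cannot. Scoring random templates on $t$ examples each reveals $t$ moments of the performance distribution without any covariates. These moments determine the distribution up to an error $\rho_t\asymp1/t$. Until the number of sampled templates reaches $d^{1-o(1)}$, correctly specified covariates do not improve even the value of this constant. Table~\ref{tab:intro} shows that the link function is responsible: under the identity link, covariates reveal one further moment at each of the sample sizes $d^{1/2},d^{2/3},d^{3/4},\dots$.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
Range of $\alpha$ & $(0,\frac12)$ & $(\frac12,\frac23)$ & $(\frac23,\frac34)$ & $(\frac{k-1}{k},\frac{k}{k+1})$\\
\midrule
Logistic link (Theorem~\ref{thm:risk}) & $\rho_1$ & $\rho_1$ & $\rho_1$ & $\rho_1$\\
Identity link (Theorem~\ref{thm:linear}) & $\rho_1$ & $\rho_2$ & $\rho_3$ & $\rho_k$\\
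\bottomrule
\end{tabular}
\caption{Limiting minimax error when $d^\alpha$ random templates from a pool much larger than $d$ are scored once each. Here $\rho_1\ge1/4$ and $\rho_k\asymp1/k$.}
\label{tab:intro}
\end{table}

This paper contributes the following.
\begin{itemize}[leftmargin=.5cm]
\item We construct (\S\ref{sec:construction}) a covariate distribution that hides everything about the performance distribution except its first $t$ moments, for random samples of size up to $d^{1-o(1)}$.
\item We find (\S\ref{sec:theory}) the exact limiting minimax risk below this sample size, for fixed $t$, and show that PromptEval is uniformly consistent once $n/d\to\infty$. Its dependence on $d$ thus has the optimal exponent under random sampling.
\item We deduce (\S\ref{sec:further}) a nearly linear lower bound for estimating the Bayes error in logistic regression with a known covariate distribution, and we establish the staircase for the identity link.
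\end{itemize}

\subsection{Related work}

\textbf{Multi-prompt evaluation.} PromptEval extends the pIRT estimator of \citet{polo2024tiny} by adding covariates. \citet{tironi2026} fit Beta mixtures to the observed scores alone. They report improvements over pIRT, while the estimator with covariates remains better on some benchmarks and budgets. We ask what the covariates can be guaranteed to add.

\medskip\noindent\textbf{Populations of parameters.} Without covariates, our task is to estimate a binomial mixing distribution. The error floor of order $1/t$ is known for that problem \citep{tian2017,vinayak2019}. \citet{liu2027} shows that unrestricted, unequal replication gives the optimal rate $B^{-1/3}$ with $B$ evaluations. Lower bounds in this literature give each unit its own free parameter. They transfer to our setting through one-hot covariates when the pool has at most $d$ templates. Our bound holds for pools of every size, including those for which the model is a drastic reduction in dimension.

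\medskip\noindent\textbf{Estimation with fewer samples than dimensions.} With known covariance and suitable moment conditions, explained variance can be estimated from order $\sqrt d$ samples \citep{dicker2014,kong2018}. \citet{lee2023} obtain the same dependence for higher moments of a linear predictor with sub-Gaussian features. The logistic results of \citet{kong2018} assume Gaussian covariates, and the authors anticipate that strong results for classification will need stringent assumptions. Their linear and nearly linear lower bounds rely on an unknown covariance. Likewise, the nearly linear lower bounds of \citet{blais2021} for testing halfspaces rely on an unknown covariate distribution. To our knowledge, no $d^{1-o(1)}$ lower bound at fixed accuracy was available for a well-specified logistic model whose covariate distribution is known.

\medskip\noindent\textbf{Origins of the techniques.} Parity on $r$ bits agrees on most inputs with a polynomial of degree $O(\sqrt r)$. Interpolation arguments of this kind appear in \citet{aspnes1994} and, for inner products, in \citet{alman2017}. Monomial embeddings turn such polynomials into halfspaces, as in the computational lower bounds of \citet{daniely2016} and \citet{diakonikolas2022}. Multiplying parity by a polynomial to make it orthogonal to low degrees is standard for dual polynomials \citep{spalek2008}. Combining matched moments with a bound on collisions follows \citet{raskhodnikova2009}. We join these ideas through a sparse random correction (Lemma~\ref{lem:correction}), which matches moments exactly while keeping the model low-dimensional.

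\section{Problem statement}

We use the setting of \citet{polo2024efficient}. There are $I$ templates and $J$ examples, and $Y_{ij}\in\{0,1\}$ indicates whether the LLM answers example $j$ correctly under template $i$. The target is the performance distribution
\[
F=\frac1I\sum_{i=1}^I\delta_{S_i},\qquad S_i=\frac1J\sum_{j=1}^JY_{ij}.
\]
Let $\cP$ be the set of probability laws on $[0,1]$, with the Wasserstein-1 distance $W_1$. An estimator sees the covariates of all templates and examples, together with the evaluated pairs and their scores. It returns $\hat F\in\cP$ and has risk $\Ex W_1(\hat F,F)$.

Our benchmark is the error left after learning $t$ moments. Write $M_e(P)=\int p^e\,dP(p)$, and write $P'\equiv_tP$ if $M_e(P')=M_e(P)$ for $e=1,\dots,t$. Define
\begin{equation}\label{eq:rho}
\rho_t=\sup_{P\in\cP}\ \inf_{P_0\in\cP}\ \sup_{P'\equiv_tP}W_1(P_0,P').
\end{equation}
The order of $\rho_t$ is well known (see \citealp{tian2017,liu2027}):
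\[
\frac1{2(t+1)}\le\rho_t\le\frac Ct .
\]
The upper bound follows by approximating Lipschitz functions with polynomials. For the lower bound, condition $\mathrm{Bin}(t+1,1/2)$ on being even or odd, and divide by $t+1$. The two laws share $t$ moments and their supports are $1/(t+1)$ apart. For $t=1$, one law says that every template has accuracy $1/2$. The other says that half are always right and half are always wrong.

\section{A pool that hides its performance distribution}\label{sec:construction}

We describe the construction here and give its parameters and proofs in Appendix~\ref{app:construction}. Throughout, $q$ is a fixed prime, $r$ is of order $\log d$, and $m$ is of order $\sqrt r$.

\subsection{Templates and covariates}

A template is a pair $(g,u)$. The label $g\in[G]$ selects a family of templates, and $u\in\Fq^r$ selects one of $q$ options in each of $r$ slots. Let $\chi(u)\in\{0,1\}^{qr}$ be the concatenation of the one-hot codes of the slots. The covariate vector is
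\begin{equation}\label{eq:covariates}
x(g,u)=\mathbf e_g\otimes\phi(u),\qquad \phi(u)=r^{-m}\chi(u)^{\otimes2m},
\end{equation}
padded with zeros to length $d$, where $\mathbf e_g$ is a standard basis vector of $\reals^G$. This unit vector lists the interactions among up to $2m$ slots, separately for each family. A family uses only $(qr)^{2m}=d^{o(1)}$ coordinates, so there is room for $G=d^{1-o(1)}$ families. Let $\cD$ be the law of $x(g,u)$ for uniform $(g,u)$.

\subsection{Correctness probabilities}

Each family has a secret $w\in\Fq^r$. With $\bar c\in\{0,\dots,q-1\}$ denoting the integer representative of $c\in\Fq$, define
\[
\xi(u,w)=\sum_{b=1}^r\overline{u_bw_b}\ \in\{0,\dots,N\},\qquad N=(q-1)r.
\]
Thus $\xi(u,w)\equiv\langle u,w\rangle\pmod q$. The family also has a \emph{profile} $y:\{0,\dots,N\}\to[0,1]$, and we want template $u$ to succeed with probability $y(\xi(u,w))$. Any profile with at most $m$ nonzero entries fits the logistic model up to negligible error. Indeed, a polynomial of degree $2m$ can interpolate its logits on the support and be very negative at all other integers.

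To realize a target law $P$, we choose the profile in three steps.
\begin{enumerate}[leftmargin=.6cm]
\item \emph{Encode.} Choose a table $a:\Fq\to[0,1]$ whose values are distributed approximately as $P$. At linearly independent templates, the values $a(\langle u,w\rangle)$ are independent for uniform $w$. Scoring each such template $t$ times then reveals only $t$ moments. However, the profile $s\mapsto a(s\bmod q)$ has too many nonzero entries.
\item \emph{Taper.} The index $\xi$ usually lies in a window of length $O(\sqrt r)$. Multiply the profile by a low-degree polynomial that is near one in the middle of the window and near zero outside it. For a few templates in general position, the scores still reveal only $t$ moments.
\item \emph{Truncate and correct.} Set the profile to zero outside the window. This change is small, but too large to ignore when data from many families are pooled. We offset it by giving a vanishing fraction of the families exceptional profiles, which have a few nonzero entries outside the window. Their law is chosen so that the competing hypotheses match exactly again.
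\end{enumerate}

\section{Theoretical guarantees}\label{sec:theory}

We first fix the sampling design.

\begin{condition}\label{cond:design}
A uniformly random set of $n\le I$ templates is selected. Each selected template is scored on $t\le J$ distinct, uniformly random examples, independently across templates. These choices are independent of the scores.
\end{condition}

The budget is $B=nt$. Our lower bounds remain valid for any rule that chooses the examples, including adaptive rules. In particular, they cover the two-way balanced sampler of \citet[Algorithm~2]{polo2024efficient} when $B\le I$, since it then scores $B$ random templates once each.

The second condition is the correctness model of PromptEval, with linear effects.

\begin{condition}\label{cond:model}
The scores are independent and $\Pr(Y_{ij}=1)=\sigma(\psi^\top x_i-\gamma^\top z_j)$. Here $\sigma$ is the logistic function, $x_i,z_j\in\reals^d$ are known and have norm at most one, and $\psi,\gamma\in\reals^d$ are unknown.
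\end{condition}

Let $R_\sigma=R_\sigma(d,n,t,I,J)$ be the minimax risk under these conditions, with the worst case taken over covariates and coefficients. Our first theorem states what the construction achieves. For $\psi\in\reals^d$, let $F_\psi$ be the law of $\sigma(\psi^\top X)$ with $X\sim\cD$.

\begin{theorem}\label{thm:construction}
Fix integers $t,h\ge1$ and $\eps\in(0,1)$. There is a constant $C=C(t,\eps)$ such that, for all sufficiently large $d$, some finitely supported law $\cD$ on the unit sphere of $\reals^d$ has the following property. For any $P_1,\dots,P_h\in\cP$ with the same first $t$ moments, there are priors $\pi_1,\dots,\pi_h$ on $\{\|\psi\|_2\le\sqrt d\}$ satisfying (i) and (ii).
\begin{enumerate}[label=(\roman*),leftmargin=.8cm]
\item For every $\ell$, $\Ex_{\psi\sim\pi_\ell}W_1(F_\psi,P_\ell)\le\eps$.
\item Draw $\psi\sim\pi_\ell$ and independent $X_1,\dots,X_n\sim\cD$. Give each $X_i$ a list of $t$ labels, all conditionally independent and $\mathrm{Bernoulli}(\sigma(\psi^\top X_i))$. If
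\begin{equation}\label{eq:budget}
n\le d\exp\big(-C\sqrt{\log d}\,\log\log d\big),
\end{equation}
then the laws of the labelled sample for any two values of $\ell$ are within total variation distance $4/d$.
\end{enumerate}
\end{theorem}

The competing laws are arbitrary apart from their moments. This lets us identify the limiting risk exactly.

\begin{theorem}\label{thm:risk}
Fix $t\ge1$ and assume Conditions~\ref{cond:design} and~\ref{cond:model}.
\begin{enumerate}[label=(\alph*),leftmargin=.8cm]
\item If $d,n,J\to\infty$, with arbitrary $I\ge n$, and
\[
\frac{\log(d/n)}{\sqrt{\log d}\,\log\log d}\to\infty,
\]
then $R_\sigma\to\rho_t$. Estimators that ignore the covariates attain this limit.
\item For all $d,n,I,J$, covariates and coefficients, the PromptEval estimate satisfies
\[
\Ex W_1(\hat F,F)\le C(d/n)^{1/4}+J^{-1/2},
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

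In (b), PromptEval replaces each unobserved $Y_{ij}$ by its fitted probability and returns the empirical law of the resulting row means. A maximum likelihood fit need not exist, so we allow any fit whose log-likelihood is within $1$ of the supremum. Part (b) is a standard empirical process argument, included to locate the threshold. We do not claim that its exponent $1/4$ is sharp.

Together, the two parts give, for $n=\lfloor d^\alpha\rfloor$ and $J\to\infty$,
\[
\lim_{d\to\infty}R_\sigma=\begin{cases}\rho_t,&0<\alpha<1,\\0,&\alpha>1.\end{cases}
\]
Both theorems are proved in Appendix~\ref{app:proofs}.

\section{Further consequences}\label{sec:further}

\subsection{Estimating the Bayes error of a logistic model}

The Bayes error of the model is $\mathrm{err}(\psi)=\int\min(p,1-p)\,dF_\psi(p)$. It is also the error of the best linear classifier. The $\sqrt d$ guarantee of \citet{kong2018} fails for general known covariate distributions, even if we only ask whether the labels are nearly separable or nearly pure noise.

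\begin{corollary}\label{cor:bayes}
Fix $\eps\in(0,1/4)$. There is $C=C(\eps)$ such that, for all large $d$, the following holds for some known covariate distribution on the unit sphere of $\reals^d$. If $n$ satisfies \eqref{eq:budget}, no test based on $n$ i.i.d.\ samples from a logistic model distinguishes $\mathrm{err}(\psi)\le\eps$ from $\mathrm{err}(\psi)\ge1/2-\eps$ with both error probabilities at most $1/3$.
\end{corollary}

\subsection{The role of the link function}

The construction uses the fact that a very negative logit is harmless, because the probability simply stays near zero. The next model does not have this property.

\begin{condition}\label{cond:linear}
The scores are independent and $\Pr(Y_{ij}=1)=\psi^\top x_i\in[0,1]$ for all $i,j$, with known $x_i\in\reals^d$ and unknown $\psi\in\reals^d$.
\end{condition}

Let $R_{\mathrm{id}}$ be the minimax risk under Conditions~\ref{cond:design} and~\ref{cond:linear}.

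\begin{theorem}\label{thm:linear}
Let $t=1$ and $n=\lfloor d^\alpha\rfloor$, where $\frac{k-1}k<\alpha<\frac k{k+1}$ for an integer $k\ge1$. If $d,J\to\infty$ and $I/d\to\infty$, then $R_{\mathrm{id}}\to\rho_k$.
\end{theorem}

Under the identity link, any fixed accuracy $\eps$ is therefore attainable on all such pools with $d^{1-\Omega(\eps)}$ evaluations. The saving is fragile. Theorem~\ref{thm:construction} also holds for the clipped link $v\mapsto\min\{1,\max\{0,v\}\}$, with the clipping active on an expected fraction of at most $\eps$ of the templates; see the remark after its proof.

\section{Conclusion}

When random templates receive a fixed number of evaluations each, no estimator improves on PromptEval's worst-case dependence on the covariate dimension by a polynomial factor. Below the threshold, the best guarantee is the one available without covariates. A stronger guarantee must use more structure in the pool or the coefficients, or a different design.

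Three questions remain. We do not know the risk when $n$ lies between the bound \eqref{eq:budget} and order $d$. We do not know whether the exponent is still one when all logits are bounded by a constant. Finally, an evaluator might use the covariates to select templates while still scoring each only once, and our argument does not cover that design. Appendix~\ref{app:limitations} discusses the scope of the results.

\begin{thebibliography}{99}
\small
\bibitem[Alman and Williams(2017)]{alman2017} J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. In \emph{STOC}, 2017.
\bibitem[Aspnes et~al.(1994)]{aspnes1994} J.~Aspnes, R.~Beigel, M.~Furst, and S.~Rudich. The expressive power of voting polynomials. \emph{Combinatorica}, 14, 1994.
\bibitem[Blais et~al.(2021)]{blais2021} E.~Blais, R.~Ferreira Pinto Jr., and N.~Harms. VC dimension and distribution-free sample-based testing. In \emph{STOC}, 2021.
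\bibitem[Daniely(2016)]{daniely2016} A.~Daniely. Complexity theoretic limitations on learning halfspaces. In \emph{STOC}, 2016.
\bibitem[DeVore and Lorentz(1993)]{devore1993} R.~DeVore and G.~Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem[Diakonikolas and Kane(2022)]{diakonikolas2022} I.~Diakonikolas and D.~Kane. Near-optimal statistical query hardness of learning halfspaces with Massart noise. In \emph{COLT}, 2022.
\bibitem[Dicker(2014)]{dicker2014} L.~Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika}, 101, 2014.
\bibitem[Hoeffding(1963)]{hoeffding1963} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 58, 1963.
\bibitem[Horn and Johnson(1991)]{horn1991} R.~Horn and C.~Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
\bibitem[Kong and Valiant(2018)]{kong2018} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. In \emph{NeurIPS}, 2018. arXiv:1805.01626.
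\bibitem[Lee et~al.(2023)]{lee2023} J.~N. Lee, W.~Kong, A.~Pacchiano, V.~Muthukumar, and E.~Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451, 2023.
\bibitem[Liu(2027)]{liu2027} Y.~Liu. Replication counts for estimating a distribution of means. arXiv:2612.50815, 2027.
\bibitem[Maia Polo et~al.(2024a)]{polo2024efficient} F.~Maia Polo, R.~Xu, L.~Weber, M.~Silva, O.~Bhardwaj, L.~Choshen, A.~F.~M. de~Oliveira, Y.~Sun, and M.~Yurochkin. Efficient multi-prompt evaluation of LLMs. In \emph{NeurIPS}, 2024. arXiv:2405.17202.
\bibitem[Maia Polo et~al.(2024b)]{polo2024tiny} F.~Maia Polo, L.~Weber, L.~Choshen, Y.~Sun, G.~Xu, and M.~Yurochkin. tinyBenchmarks: evaluating LLMs with fewer examples. In \emph{ICML}, 2024.
\bibitem[Raskhodnikova et~al.(2009)]{raskhodnikova2009} S.~Raskhodnikova, D.~Ron, A.~Shpilka, and A.~Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. \emph{SIAM Journal on Computing}, 39, 2009.
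\bibitem[\v{S}palek(2008)]{spalek2008} R.~\v{S}palek. A dual polynomial for OR. arXiv:0803.4516, 2008.
\bibitem[Tian et~al.(2017)]{tian2017} K.~Tian, W.~Kong, and G.~Valiant. Learning populations of parameters. In \emph{NeurIPS}, 2017.
\bibitem[Tironi et~al.(2026)]{tironi2026} G.~Tironi, F.~Maia Polo, and D.~Mesquita. Few trials, many metrics: Beta mixtures for low-budget AI evaluation. arXiv:2611.00474, 2026.
\bibitem[van de Geer(2000)]{geer2000} S.~van de Geer. \emph{Empirical Processes in M-Estimation}. Cambridge University Press, 2000.
\bibitem[van der Vaart and Wellner(1996)]{vaart1996} A.~van der Vaart and J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Vinayak et~al.(2019)]{vinayak2019} R.~K. Vinayak, W.~Kong, G.~Valiant, and S.~Kakade. Maximum likelihood estimation for learning populations of parameters. In \emph{ICML}, 2019. arXiv:1902.04553.
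\end{thebibliography}

\appendix

\section{Limitations}\label{app:limitations}

Our lower bounds are asymptotic and worst-case, and the constant in \eqref{eq:budget} is large. They make no prediction about the experiments of \citet{polo2024efficient}, where template embeddings are reduced to $25$ dimensions. The hard instances have bounded covariates and $\|\psi\|_2\le\sqrt d$, but their logits are not bounded uniformly in $d$. The number $t$ of evaluations per template is fixed. If replication may grow with the budget, consistency is possible without covariates \citep{liu2027}. Finally, our upper bounds assume that examples are drawn independently across templates, as in Condition~\ref{cond:design}.

\section{Theoretical results}\label{app:proofs}

\subsection{Standard facts}

The space $(\cP,W_1)$ is compact, and moments are continuous on it. Since $W_1$ is the $L^1$ distance between distribution functions, it is convex in each argument. The same formula shows that the empirical law of $n$ i.i.d.\ draws from $P\in\cP$ has expected distance at most $1/(2\sqrt n)$ from $P$. We also use Hoeffding's inequality and the following results, in which $C$ is an absolute constant.

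\begin{enumerate}[label=(F\arabic*),leftmargin=1cm]
\item \emph{Jackson and Markov} \citep{devore1993}. A $\lambda$-Lipschitz function on $[0,N]$ is uniformly within $C\lambda N/K$ of a polynomial of degree at most $K$, for every $K\ge1$. A polynomial $p$ of degree at most $K$ satisfies $\max_{[0,1]}|p'|\le2K^2\max_{[0,1]}|p|$.
\item \emph{VC maximal inequality.} Let $\zeta_1,\dots,\zeta_n$ be independent, with average law $\mathbb P$ and empirical law $\mathbb P_n$. For a class of sets $A$ with VC dimension at most $v\ge1$ and any function $V$,
\[
\Ex\sup_A|(\mathbb P_n-\mathbb P)(V\ones_A)|\le C\sqrt{v\,\mathbb PV^2/n}.
\]
This is symmetrization followed by chaining with the uniform entropy bound for VC classes \citep[\S\S2.3, 2.6 and 2.14]{vaart1996}. We apply it only on finite spaces.
\item \emph{Sampling without replacement.} For a finite population of vectors, a convex function of the sample sum has no larger expectation under sampling without replacement than with replacement (\citealp{hoeffding1963}; \citealp[Appendix~A.1]{vaart1996}).
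\item \emph{Schur} \citep[Chapter~5]{horn1991}. If $A$ and $A'$ are positive semidefinite, so is their entrywise product. Its operator norm is at most $\|A\|_{\mathrm{op}}\max_iA'_{ii}$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:construction}}\label{app:construction}

We begin by replacing the target laws with tables whose moments agree exactly.

\begin{lemma}\label{lem:tables}
There is a prime $q=q(t,\eps)$ with the following property. For any $P_1,\dots,P_h\in\cP$ with the same first $t$ moments, there are tables $a_\ell:\Fq\to[0,1]$ whose laws $\tilde P_\ell=q^{-1}\sum_c\delta_{a_\ell(c)}$ have the same first $t$ moments and satisfy $W_1(\tilde P_\ell,P_\ell)\le\eps/4$.
\end{lemma}

\begin{proof}
Define $\Psi:(0,1)^t\to\reals^t$ by $\Psi_e(v)=\sum_jv_j^e$, and fix $v^\circ$ with distinct coordinates. The Jacobian at $v^\circ$ is a Vandermonde matrix with rescaled rows, so it is invertible. Hence, for some integer $b=b(t)$, the image of $\Psi$ contains the closed $\ell_\infty$ ball of radius $1/b$ around $\Psi(v^\circ)$.

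For a prime $q>bt$, put $q'=q-bt$. Let $Q_\ell$ be the quantile function of $P_\ell$. Since $Q_\ell^e$ is nondecreasing with values in $[0,1]$,
\[
\Delta_e:=\sum_{i=1}^{q'}Q_\ell(i/q')^e-q'M_e(P_\ell)\in[0,1].
\]
Choose $v$ with $\Psi(v)=\Psi(v^\circ)-\Delta/b$. Fill the table with the $q'$ quantiles and $b$ copies of each $v_j$. For $e\le t$, its $e$-th power sum is $q'M_e(P_\ell)+b\Psi_e(v^\circ)$, which does not depend on $\ell$. Also $W_1(\tilde P_\ell,P_\ell)\le1/q'+bt/q$, which is at most $\eps/4$ for large $q$.
\end{proof}

\begin{lemma}\label{lem:taper}
There is an absolute constant $C_0$ such that, for $r\ge2$, $1\le L\le N$ and $s_0\in[0,N]$, some polynomial $T:[0,N]\to[0,1]$ of degree at most $C_0(N/L)\log r$ satisfies
\[
T(s)\ge1-r^{-3}\ \text{ if }|s-s_0|\le L,\qquad T(s)\le r^{-3}\ \text{ if }|s-s_0|\ge2L.
\]
\end{lemma}

\begin{proof}
Take a $(1/L)$-Lipschitz function with values in $[0.2,0.8]$ that equals $0.8$ on the first set and $0.2$ on the second. By (F1), a polynomial of degree $O(N/L)$ approximates it within $0.1$. Compose this polynomial with $p\mapsto\Pr(\mathrm{Bin}(b,p)>b/2)$, which has degree at most $b$ and maps $[0,1]$ into itself. By Hoeffding's inequality, the result is within $e^{-0.08b}$ of one on the first set and of zero on the second. Take $b=\lceil38\log r\rceil$.
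\end{proof}

\paragraph{Parameters.} Fix $q$ and the tables from Lemma~\ref{lem:tables}. Put $A=q\max\{8tC_0,\sqrt{\log(8/\eps)}\}$ and
\[
r=\lceil32\log d\rceil,\qquad k=\lceil\sqrt r/\log r\rceil,\qquad K=tk,\qquad L=\lceil A\sqrt r\rceil,\qquad m=4L+1+K.
\]
Recall that $N=(q-1)r$. In this subsection $d$ is large in terms of $t,\eps,h$, and implied constants depend only on $t$ and $\eps$.

Let $s_0=\Ex\,\xi(u,w)$ for independent uniform $u$ and $w$. The index $\xi(u,w)$ is then a sum of $r$ independent terms in $[0,q]$, so
\begin{equation}\label{eq:window}
\Pr(|\xi(u,w)-s_0|>L)\le2e^{-2A^2/q^2}\le\eps/4.
\end{equation}
Take $T$ from Lemma~\ref{lem:taper}. Since $k\le2\sqrt r/\log r$,
\begin{equation}\label{eq:degree}
K\deg T\le2tqC_0r/A\le r/4.
\end{equation}
Define the window and the tapered profiles by
\[
\cW=\{s\in\{0,\dots,N\}:|s-s_0|\le2L\},\qquad y^*_\ell(s)=T(s)\,a_\ell(s\bmod q).
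\]
Let $y^\circ_\ell=y^*_\ell\ones_{\cW}$ be the truncated profile. Call a profile \emph{sparse} if it has at most $K$ nonzero entries outside $\cW$.

The next lemma puts sparse profiles inside the logistic model.

\begin{lemma}\label{lem:realize}
There is a number $D$ with $(qr)^{2m}\le D\le\exp(O(\sqrt r\log r))$ such that, for every sparse profile $y$ and every $w\in\Fq^r$, some vector $\theta(y,w)$ satisfies $\|\theta(y,w)\|_2^2\le D$ and
\[
\big|\sigma(\theta(y,w)^\top\phi(u))-y(\xi(u,w))\big|\le d^{-2}\qquad\text{for all }u\in\Fq^r.
\]
\end{lemma}

\begin{proof}
Let $Z=\cW\cup\operatorname{supp}y$, so that $|Z|\le m$. Clip the values of $y$ on $Z$ to $[d^{-2},1-d^{-2}]$. Their logits have absolute value at most $2\log d\le r$. Let $p_0$ be the Lagrange interpolant of these logits on $Z$.

Write $\|\cdot\|_1$ for the sum of the absolute coefficients of a polynomial, which is submultiplicative. Each Lagrange factor $(s-z)/(z'-z)$ has $\|\cdot\|_1\le qr$ and absolute value at most $qr$ on $[0,N]$. Thus both $\|p_0\|_1$ and $\max_{[0,N]}|p_0|$ are at most $mr(qr)^m$. Set
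\[
p(s)=p_0(s)-(m+1)r(qr)^m\prod_{z\in Z}(s-z)^2=:\sum_{j=0}^{2m}c_js^j.
\]
On $Z$ we have $p=p_0$. At all other integers in $[0,N]$ the product is at least one, so $p\le-r\le-2\log d$. Hence $|\sigma(p(s))-y(s)|\le d^{-2}$ for every $s\in\{0,\dots,N\}$. Moreover, $\|p\|_1\le(qr)^{O(m)}$.

Let $v\in\reals^{qr}$ have entry $\overline{cw_b}$ at slot $b$ and option $c$, and let $v_0\in\reals^{qr}$ have all entries $1/r$. Then $v^\top\chi(u)=\xi(u,w)$ and $v_0^\top\chi(u)=1$. Therefore
\[
\theta(y,w)=r^m\sum_{j=0}^{2m}c_j\,v^{\otimes j}\otimes v_0^{\otimes(2m-j)}
\]
satisfies $\theta(y,w)^\top\phi(u)=p(\xi(u,w))$. Both $v$ and $v_0$ have norm at most $q\sqrt{qr}$, so $\|\theta(y,w)\|_2\le(qr)^{O(m)}$. Since $m=O(\sqrt r)$, the lemma follows.
\end{proof}

We now show that a few templates cannot tell the tapered profiles apart. Call $u_1,\dots,u_j\in\Fq^r$ \emph{spread} if $\sum_ic_iu_i$ has more than $r/4$ nonzero coordinates for every nonzero $(c_1,\dots,c_j)\in\Fq^j$.

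\begin{lemma}\label{lem:blind}
Let $j\le k$, let $u_1,\dots,u_j$ be spread, and let $e_1,\dots,e_j\in\{0,\dots,t\}$. For uniform $w$, the quantity $\Ex_w\prod_{i}y^*_\ell(\xi(u_i,w))^{e_i}$ does not depend on $\ell$.
\end{lemma}

\begin{proof}
Let $\omega$ be a primitive $q$-th root of unity. Expand $a_\ell(z)^e=\sum_{c\in\Fq}\alpha_{\ell,e}(c)\,\omega^{cz}$, and note that $\alpha_{\ell,e}(0)=M_e(\tilde P_\ell)$. With $U(w)=\prod_iT(\xi(u_i,w))^{e_i}$, the quantity equals
\[
\sum_{c_1,\dots,c_j\in\Fq}\ \prod_i\alpha_{\ell,e_i}(c_i)\ \Ex_w\Big[U(w)\,\omega^{\langle\sum_ic_iu_i,\,w\rangle}\Big].
\]
Each $\xi(u_i,w)$ is a sum of functions of single coordinates of $w$. By \eqref{eq:degree}, $U$ is therefore a sum of terms that each depend on at most $r/4$ coordinates. If $(c_1,\dots,c_j)\ne0$, each term misses a coordinate in the support of $\sum_ic_iu_i$. Averaging over that coordinate gives zero. Only $\prod_iM_{e_i}(\tilde P_\ell)\cdot\Ex_wU(w)$ remains, and it does not depend on $\ell$ by Lemma~\ref{lem:tables}.
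\end{proof}

The tapered profiles need not be sparse. The next lemma replaces them by random sparse profiles, while preserving every equality between hypotheses that involves a polynomial of degree at most $K$.

\begin{lemma}\label{lem:correction}
There are finitely supported probability laws $\Pi_1,\dots,\Pi_h$ on sparse profiles, and a nonnegative measure $\nu_0$ of mass $\kappa=O(h/r)$, such that $\Pi_\ell(\{y^\circ_\ell\})\ge1-\kappa$ and
\begin{equation}\label{eq:correction}
(1+\kappa)\int\Phi\,d\Pi_\ell=\Phi(y^*_\ell)+\int\Phi\,d\nu_0
\end{equation}
for every $\ell$ and every polynomial $\Phi$ of total degree at most $K$ in $y(0),\dots,y(N)$.
\end{lemma}

\begin{proof}
Fix $\ell$ and $s\notin\cW$, so that $0\le y^*_\ell(s)\le r^{-3}$. Give the univariate polynomials of degree at most $K$ the supremum norm on $[0,1]$. By (F1), the functional $p\mapsto p(y^*_\ell(s))-p(0)$ has norm at most $2K^2r^{-3}$. The dual unit ball of this finite-dimensional space is the convex hull of the point evaluations and their negatives. So the functional is integration against a finitely supported signed measure $\lambda_s$ on $[0,1]$, of total variation $\|\lambda_s\|\le2K^2r^{-3}$. Taking $p=1$ shows that $\lambda_s$ has total mass zero.

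For a set $E$ of indices outside $\cW$, define a signed measure on profiles by
\[
\nu_{\ell,E}=\bigotimes_{s\in\cW}\delta_{y^*_\ell(s)}\otimes\bigotimes_{s\in E}\lambda_s\otimes\bigotimes_{s\notin\cW\cup E}\delta_0.
\]
Summing over all $E$ gives the product measure with factor $\delta_0+\lambda_s$ at each $s\notin\cW$. This factor agrees with $\delta_{y^*_\ell(s)}$ on polynomials of degree at most $K$. Hence $\sum_E\int\Phi\,d\nu_{\ell,E}=\Phi(y^*_\ell)$ for every monomial $\Phi$ of degree at most $K$.

If $|E|>K$, such a monomial omits a variable in $E$. Its integral against $\nu_{\ell,E}$ then vanishes, because each $\lambda_s$ has mass zero. Also $\nu_{\ell,\emptyset}=\delta_{y^\circ_\ell}$. Setting $\nu_\ell=\sum_{1\le|E|\le K}\nu_{\ell,E}$, we obtain by linearity
\[
\Phi(y^\circ_\ell)+\int\Phi\,d\nu_\ell=\Phi(y^*_\ell)
\]
for all polynomials $\Phi$ of degree at most $K$. The measure $\nu_\ell$ is supported on sparse profiles, has mass zero, and satisfies
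\[
\|\nu_\ell\|\le(1+2K^2r^{-3})^{N+1}-1=O(1/r),
\]
since $K^2=O(r)$ and $N=O(r)$.

It remains to make the measures nonnegative. Let $\nu_0$ be the sum of the negative parts of $\nu_1,\dots,\nu_h$, and let $\kappa$ be its mass. Then $\nu_\ell+\nu_0\ge0$, and $\Pi_\ell=(\delta_{y^\circ_\ell}+\nu_\ell+\nu_0)/(1+\kappa)$ has all the stated properties.
\end{proof}

\paragraph{The priors.} Let $G=\lfloor d/D\rfloor$. The covariates \eqref{eq:covariates} fit in $\reals^d$, and their law $\cD$ depends only on $t,\eps,d$. Under $\pi_\ell$, draw a profile $y_g\sim\Pi_\ell$ and a uniform $w_g\in\Fq^r$ for every $g\in[G]$, all independently. Set
\[
\psi=\sum_{g=1}^G\mathbf e_g\otimes\theta(y_g,w_g),
\]
padded with zeros. Then $\|\psi\|_2^2\le GD\le d$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:construction} (Part i)}]
Let $(g,u)$ be a uniform template, independent of the prior draw. Suppose that $y_g=y^\circ_\ell$ and $|\xi(u,w_g)-s_0|\le L$. By Lemmas~\ref{lem:taper} and~\ref{lem:realize}, $\sigma(\psi^\top x(g,u))$ is then within $d^{-2}+r^{-3}$ of $a_\ell(\langle u,w_g\rangle)$. Lemma~\ref{lem:correction} and \eqref{eq:window} therefore give
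\[
\Ex\big|\sigma(\psi^\top x(g,u))-a_\ell(\langle u,w_g\rangle)\big|\le d^{-2}+r^{-3}+\kappa+\eps/4.
\]
All the $w_g$ are nonzero with probability at least $1-Gq^{-r}$. Given such a prior draw, $a_\ell(\langle u,w_g\rangle)$ has law exactly $\tilde P_\ell$. Using this coupling and Lemma~\ref{lem:tables},
\[
\Ex W_1(F_\psi,P_\ell)\le d^{-2}+r^{-3}+\kappa+Gq^{-r}+\eps/2\le\eps
\]
for large $d$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:construction} (Part ii)}]
Both $\log D$ and $(2\log d)/k$ are $O(\sqrt r\log r)$. We can therefore choose $C$ so that \eqref{eq:budget} implies $n\le Gd^{-2/k}$ and $nt\le d$.

Reveal the sampled templates $(g_i,u_i)$, which can only increase total variation distances. Then replace each success probability by $y_{g_i}(\xi(u_i,w_{g_i}))$. By Lemma~\ref{lem:realize}, this replacement moves the law of the sample under each prior by at most $ntd^{-2}\le1/d$.

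Call the sampled templates \emph{good} if every family contains at most $k$ of them and, within every family, their vectors $u_i$ are spread. The first requirement fails with probability at most
\[
G\binom n{k+1}G^{-(k+1)}\le n(n/G)^k\le1/d.
\]
For the second, condition on family labels that meet the first. Every nontrivial linear combination of the $u_i$ is uniform on $\Fq^r$. By Hoeffding's inequality, it has at most $r/4$ nonzero coordinates with probability at most $e^{-r/8}\le d^{-4}$. A union bound gives failure probability at most $Gq^kd^{-4}\le1/d$.

Condition on good templates. The labels in different families are independent. Consider a family with vectors $u_1,\dots,u_j$, and specify all of its labels, with $o_i$ successes for $u_i$. This outcome has probability $\int\Phi\,d\Pi_\ell$, where
\[
\Phi(y)=\Ex_w\prod_{i=1}^jy(\xi(u_i,w))^{o_i}\big(1-y(\xi(u_i,w))\big)^{t-o_i}.
\]
The function $\Phi$ is a polynomial of degree at most $tj\le K$ in the profile. After expanding the product, Lemma~\ref{lem:blind} shows that $\Phi(y^*_\ell)$ does not depend on $\ell$. By \eqref{eq:correction}, neither does $\int\Phi\,d\Pi_\ell$.

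The templates have the same law under all priors. So the modified laws differ by at most $2/d$, which bounds the probability that the templates are not good. Undoing the replacement for both priors gives $4/d$.
\end{proof}

\paragraph{Remark.} The link enters only through Lemma~\ref{lem:realize}. For the clipped identity link, let $p_0$ interpolate $y$ itself on $Z$. The profile is then realized exactly, with the same bound on $\theta$. Clipping is active only when $\xi\notin\cW$, which has probability at most $\eps/4$ by \eqref{eq:window}.

\subsection{Proofs of Theorem~\ref{thm:risk} and Corollary~\ref{cor:bayes}}

The next two lemmas turn statements about moments into bounds involving $\rho_k$.

\begin{lemma}\label{lem:decode}
For every $k\ge1$ and $\eps>0$, there are $\delta>0$ and a map $\Gamma:\reals^k\to\cP$ such that $W_1(\Gamma(v),P)\le\rho_k+\eps$ whenever $P\in\cP$ and $\max_{e\le k}|v_e-M_e(P)|\le\delta$.
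\end{lemma}

\begin{proof}
Suppose not. Then for every integer $b\ge1$ there is a vector $v^{(b)}$ with the following property: each $P_0\in\cP$ is farther than $\rho_k+\eps$ from some law whose moments are within $1/b$ of $v^{(b)}$. By compactness, a subsequence of the $v^{(b)}$ converges to the moment vector of some $P\in\cP$. By \eqref{eq:rho}, some $P_0$ is within $\rho_k+\eps/2$ of every $P'\equiv_kP$. Apply the property to this $P_0$ and pass to a further subsequence. In the limit we obtain $P'\equiv_kP$ with $W_1(P_0,P')\ge\rho_k+\eps$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:testing}
For every $k\ge1$ and $\eps>0$, there are $P_1,\dots,P_h\in\cP$ with the same first $k$ moments and the following property. Suppose that $h$ joint laws of the data and $F$ satisfy $\Ex_\ell W_1(F,P_\ell)\le\eta$, and that their data marginals are within total variation $\tau$ of one another. Then every estimator satisfies
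\[
\max_\ell\Ex_\ell W_1(\hat F,F)\ge\rho_k-2\eps-\eta-\tau.
\]
\end{lemma}

\begin{proof}
Choose $P$ within $\eps$ of the outer supremum in \eqref{eq:rho}, and let $P_1,\dots,P_h$ be an $\eps$-net of $\{P':P'\equiv_kP\}$. Then $\max_\ell W_1(P_0,P_\ell)\ge\rho_k-2\eps$ for every $P_0\in\cP$. The triangle inequality, the bound $W_1\le1$ and convexity give, in turn,
\[
\Ex_\ell W_1(\hat F,F)\ge\Ex_\ell W_1(\hat F,P_\ell)-\eta\ge\Ex_1W_1(\hat F,P_\ell)-\eta-\tau\ge W_1(\Ex_1\hat F,P_\ell)-\eta-\tau.
\]
Take $P_0=\Ex_1\hat F$ and maximize over $\ell$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:risk} (Part a)}]
For the lower bound, fix $\eps\in(0,1)$. Apply Theorem~\ref{thm:construction} to the laws of Lemma~\ref{lem:testing} with $k=t$. Our assumption on $n$ implies \eqref{eq:budget} eventually. Draw the pool $x_1,\dots,x_I$ i.i.d.\ from $\cD$, draw $\psi\sim\pi_\ell$, and set $\gamma=0$.

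The data can be generated from the labelled sample in Theorem~\ref{thm:construction}(ii) without knowing $\ell$. Place its covariates at $n$ random positions in the pool, and fill the other positions with fresh draws from $\cD$. Answer the $b$-th evaluation of a selected template with its $b$-th label. The scores in a row are conditionally i.i.d., so this simulation is valid for any rule that chooses the examples. Thus we may take $\tau=4/d$.

Next, $\Ex|S_i-\sigma(\psi^\top x_i)|\le1/(2\sqrt J)$. Given $\psi$, the values $\sigma(\psi^\top x_i)$ are i.i.d.\ from $F_\psi$. So we may take $\eta=\eps+I^{-1/2}+J^{-1/2}$. Worst-case risk is at least average risk, and Lemma~\ref{lem:testing} gives $\liminf R_\sigma\ge\rho_t-3\eps$.

For the upper bound, put the examples of each selected template in random order. For $e\le t$, let $v_e$ be the average, over selected templates, of the product of the first $e$ scores. Condition on the whole score matrix. Comparing examples drawn with and without replacement shows that $|\Ex v_e-M_e(F)|\le t^2/J$. The $n$ summands lie in $\{0,1\}$ and have nonpositive covariances, so $\operatorname{Var}v_e\le1/(4n)$. By Chebyshev's inequality and Lemma~\ref{lem:decode}, $\Gamma(v)$ has risk at most $\rho_t+\eps+o(1)$, uniformly over score matrices. Let $\eps\downarrow0$ in both bounds.
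\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:risk} (Part b)}]
We use the Hellinger argument for maximum likelihood; see \citet{geer2000}. Write $\theta_0=(\psi,\gamma)$ and $v_{ij}=(x_i,-z_j)$. Let $\hat\theta$ be the fit, and let $\mu_{ij}$ and $\hat\mu_{ij}$ be the true and fitted probabilities. We couple each row mean with its estimate. The design is independent of the scores, so the noise in the unobserved entries contributes at most $1/(2\sqrt J)$ in expectation. Hence
\begin{equation}\label{eq:plugin}
\Ex W_1(\hat F,F)\le\Ex\frac1{IJ}\sum_{i,j}|\hat\mu_{ij}-\mu_{ij}|+\frac1{2\sqrt J}.
\end{equation}

Let $\mathbb P$ be the law of $(i,j,Y_{ij})$ for uniform $(i,j)$, and let $\mathbb P_B$ be the empirical law of the $B$ observed triples. Define
\[
p_\theta(i,j,y)=\sigma\big((2y-1)\theta^\top v_{ij}\big),\qquad V=p_{\theta_0}^{-1/2},\qquad \Delta=1-\mathbb P\big(V\sqrt{p_{\hat\theta}}\big).
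\]
Then $\mathbb PV^2=2$, and $\Delta$ is one minus the average Hellinger affinity between the fitted and true Bernoulli laws. Comparing total variation with Hellinger distance and applying Jensen's inequality, the average in \eqref{eq:plugin} is at most $\sqrt{2\Delta}$.

The fit is within $1$ of the best log-likelihood, and $\log x\le2(\sqrt x-1)$. Therefore
\[
-1/B\le\mathbb P_B\log(p_{\hat\theta}/p_{\theta_0})\le2\,\mathbb P_B\big(V\sqrt{p_{\hat\theta}}\big)-2.
\]
Now $\sqrt{p_\theta}=\int_0^1\ones\{p_\theta>s^2\}\,ds$, and each set $\{p_\theta>s^2\}$ is an affine halfspace in the vector $(2y-1)v_{ij}\in\reals^{2d}$. Such sets $A$ form a class of VC dimension at most $2d+1$, and
\[
\Delta\le\frac1{2B}+\sup_A|(\mathbb P_B-\mathbb P)(V\ones_A)|.
\]

To bound the supremum, assign every template in the pool an ordered list of $t$ random examples in advance. By the triangle inequality, it suffices to treat one position in these lists. The $I$ triples at that position are independent and have average law $\mathbb P$. Call their empirical law $\mathbb Q$. By (F2), the expected supremum for $\mathbb Q-\mathbb P$ is $O(\sqrt{d/I})$. Given these triples, the observed ones are a sample of size $n$ without replacement. By (F3) and (F2), their expected maximal deviation from $\mathbb Q$ is $O(\sqrt{d\,\mathbb QV^2/n})$. Since $\Ex\,\mathbb QV^2=2$ and $I\ge n$, we get $\Ex\Delta=O(\sqrt{d/n})$ with an absolute constant. Jensen's inequality and \eqref{eq:plugin} finish the proof.
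\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:bayes}}]
Apply Theorem~\ref{thm:construction} with $t=1$, accuracy $\eps/10$, $P_1=(\delta_0+\delta_1)/2$ and $P_2=\delta_{1/2}$. The function $\min(p,1-p)$ is $1$-Lipschitz. By Markov's inequality, $\pi_1$ gives mass at least $0.9$ to $\{\mathrm{err}\le\eps\}$, and $\pi_2$ gives mass at least $0.9$ to $\{\mathrm{err}\ge1/2-\eps\}$. A test with the stated error probabilities would choose the first hypothesis with probability at least $0.6$ under $\pi_1$ and at most $0.4$ under $\pi_2$. For large $d$, this contradicts the total variation bound $4/d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:linear} (lower bound)}]
Fix $\eps>0$ and take $P_1,\dots,P_h$ from Lemma~\ref{lem:testing}. Draw the $x_i$ independently and uniformly from the standard basis of $\reals^d$. Under hypothesis $\ell$, draw the coordinates of $\psi$ i.i.d.\ from $P_\ell$. Then $\Ex_\ell W_1(F,P_\ell)\le d^{-1/2}+I^{-1/2}+J^{-1/2}$.

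If no basis vector is selected more than $k$ times, the conditional law of the observed scores depends only on the first $k$ moments of $P_\ell$. This fails with probability at most $n^{k+1}/d^k$, which tends to zero because $\alpha<k/(k+1)$. Lemma~\ref{lem:testing} gives $\liminf R_{\mathrm{id}}\ge\rho_k-2\eps$, and $\eps$ is arbitrary.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:linear} (upper bound)}]
We estimate moments by multiplying independent linear estimates, as in \citet{kong2018} and \citet{lee2023}. Truncating at high leverage removes the need for assumptions on the pool.

Write $\mu_i=\psi^\top x_i$. Let $H\in\reals^{I\times I}$ be the orthogonal projection onto $\{(\theta^\top x_i)_{i\le I}:\theta\in\reals^d\}$, so that $H\mu=\mu$ and $\operatorname{tr}H\le d$. Fix $\Lambda>1$ and put $\cL=\{i:H_{ii}\le\Lambda d/I\}$. At most $I/\Lambda$ templates lie outside $\cL$.

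Assign each template its random example in advance, and call its score $V_i$. The $V_i$ are independent $\mathrm{Bernoulli}(\mu_i)$ variables. From the selected templates, taken in random order, we can simulate $n$ i.i.d.\ uniform indices that are independent of $V$. When $b$ distinct indices have appeared, repeat a uniformly chosen one with probability $b/I$, and otherwise take the next unused template. Form $k$ batches of $n'=\lfloor n/k\rfloor$ simulated indices, and define
\[
\hat f^{(b)}_i=\frac I{n'}\sum_{i'\text{ in batch }b}H_{ii'}V_{i'},\qquad v_e=\frac1I\sum_{i\in\cL}\prod_{b=1}^e\hat f^{(b)}_i\quad(e\le k).
\]

Given $V$, the vectors $\hat f^{(b)}$ are i.i.d. Their mean is $f=HV$, and their covariance matrix satisfies
\[
\Sigma\preceq\frac I{n'}H\operatorname{diag}(V)H\preceq\frac I{n'}H.
\]
In particular, $\|\Sigma\|_{\mathrm{op}}\le I/n'$, and $\Sigma_{ii}\le\Lambda d/n'$ for $i\in\cL$. Independence of the batches gives $\Ex[v_e\mid V]=I^{-1}\sum_{i\in\cL}f_i^e$. Together with (F4), applied to the submatrix indexed by $\cL$, it also gives
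\begin{align*}
\operatorname{Var}(v_e\mid V)&=\frac1{I^2}\sum_{j=1}^e\binom ej\sum_{i,i'\in\cL}f_i^{e-j}\,(\Sigma_{ii'})^j\,f_{i'}^{e-j}\\
&\le\sum_{j=1}^e\binom ej\frac1{n'}\Big(\frac{\Lambda d}{n'}\Big)^{j-1}\frac1I\sum_{i\in\cL}f_i^{2(e-j)}.
\end{align*}

Next, $f_i-\mu_i=\sum_{i'}H_{ii'}(V_{i'}-\mu_{i'})$ and $\sum_{i'}H_{ii'}^2=H_{ii}$. For $i\in\cL$, Hoeffding's inequality gives
\[
\Pr(|f_i-\mu_i|>s)\le2\exp\big(-2s^2I/(\Lambda d)\big).
\]
Since $I/d\to\infty$, every fixed absolute moment of $f_i-\mu_i$ tends to zero, uniformly over $i\in\cL$ and over instances. Consequently $\Ex\operatorname{Var}(v_e\mid V)=O_{k,\Lambda}(d^{k-1}/n^k)$, which tends to zero because $\alpha>(k-1)/k$. It also follows that $\Ex[v_e\mid V]-I^{-1}\sum_{i\in\cL}\mu_i^e\to0$ in mean.

Finally, $\Ex|S_i^e-\mu_i^e|\le e/(2\sqrt J)$, and the templates outside $\cL$ contribute at most $1/\Lambda$ to each moment. Thus $\max_{e\le k}|v_e-M_e(F)|\le2/\Lambda$ with probability tending to one, uniformly over instances. Given $\eps>0$, take $\delta$ and $\Gamma$ from Lemma~\ref{lem:decode} and choose $\Lambda\ge2/\delta$. The estimator $\Gamma(v)$ then has risk at most $\rho_k+\eps+o(1)$.
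\end{proof}

\end{document}
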